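\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pColor}{\textsf{Persistent Decentralized Coloring}}
\newcommand{\dColor}{\textsf{Descending Decentralized Coloring}}

\title{On Decentralized $(\Delta{+}1)$-Graph Coloring\\ with Linearly Many Recolorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph coloring in the conflict detection model, where a vertex can observe only whether its current color is shared by a neighbor. Chakrabarty and de Supinski [SOSA, 2020] find a $(\Delta{+}1)$-coloring in $O(n\log\Delta)$ expected recolorings by giving uninterrupted turns to random conflicted vertices. Bertschinger et al.\ [ESA, 2020] proved the same bound for an earlier algorithm of Bhartia et al. Both bounds are tight because of the coupon collector problem. We give an algorithm with the same feedback and the same random turns that needs only $O(n)$ expected recolorings on every graph, which is optimal. It starts all vertices on one color, and it lets a vertex pass up a conflict-free color during its turn. We also show that $\Omega(n\log\Delta)$ recolorings are unavoidable in the worst case if the vertices follow independent, identically distributed color sequences and end their turns at the first conflict-free color.
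\end{abstract}

\section{Introduction}

A graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta\ge1$ always has a proper coloring with $D:=\Delta+1$ colors. If a vertex can see the colors of its neighbors, one color change per vertex is enough to find it.

In the \emph{conflict detection model}~\cite{motskin,iq}, a vertex cannot see these colors. It learns only whether it is \emph{conflicted}, that is, whether some neighbor currently has its color. The model comes from wireless channel selection, where an access point notices interference on the channel it is using and knows nothing about the other channels. The only way to learn about a color is to switch to it, so the natural cost is the number of recolorings.

Bhartia et al.~\cite{iq} start from a random coloring and repeatedly give a random color to a random conflicted vertex. They bound the expected number of recolorings by $O(n\Delta)$. Chakrabarty and de Supinski~\cite{cds} introduced \pColor, in which the selected vertex takes an uninterrupted \emph{turn} and tries random colors until it is no longer conflicted. Their main theorem bounds the cost of this algorithm by $O(n\log\Delta)$. Bertschinger et al.~\cite{blm} then obtained $O(n\log\Delta)$ for the original algorithm as well. To our knowledge, no better bound for general graphs is known in this model. Neither analysis can be improved, since on a clique both algorithms have to collect all $D$ coupons.

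Our first contribution is an algorithm that avoids the coupon collector. We name the colors $0,1,\dots,\Delta$ and split $P:=\{1,\dots,\Delta\}$ into \emph{levels} $L_0,\dots,L_\ell$, each roughly a twentieth the size of the one below. A bounded-degree expander joins consecutive levels, so a color has \emph{parents} one level up and \emph{children} one level down. This structure depends only on $\Delta$ and is specified in Section~\ref{sec:palette}.

\begin{mdframed}[backgroundcolor=gray!20,linecolor=white]
\noindent\underline{\dColor} ($G=(V,E)$)
\begin{enumerate}
\item Every vertex starts with color $0$.
\item A uniformly random conflicted vertex $v$ is selected. Steps 3 and 4 form its turn.
\item (\emph{Search.}) For $i=1,2,\dots$, the vertex $v$ recolors to a uniformly random color of $L_h$, where $h\le\ell$ is largest such that $10^h$ divides $i$. It stops once it is unconflicted, and calls the color it has reached its \emph{anchor}.
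\item (\emph{Descent.}) The vertex $v$ tries the children of its anchor in a fixed order. As soon as one of them leaves $v$ unconflicted, that child becomes the anchor and Step 4 starts again. If no child does, $v$ returns to its anchor and the turn ends.
\item If a conflicted vertex remains, go to Step 2.
\end{enumerate}
\end{mdframed}

The clique shows why the descent helps.

\begin{Example}\label{ex:clique}
On $K_{\Delta+1}$, a color is taken only after all of its children have been taken. Hence every parent of an unused color is unused. By expansion, when $k$ unused colors remain, they include a constant fraction of some level of size $\Omega(k)$. The search samples high levels more often than their size warrants, so it succeeds within $O((\Delta/k)^{\beta})$ expected tries, where $\beta:=\log_{20}10<1$ (Lemma~\ref{lem:search}). Uniform sampling would need about $\Delta/k$. Summing over $k$ gives $O(\Delta)$ in place of $\Theta(\Delta\log\Delta)$.
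\end{Example}

In a general graph this invariant fails, because neighbors disagree about which colors are available. Our second and main contribution, proved in Section~\ref{sec:main}, is that the bound survives.

\begin{theorem}\label{thm:main}
On every graph, \dColor\ reaches a proper $(\Delta{+}1)$-coloring in $O(n)$ expected recolorings. In fact, the expected number of recolorings of each vertex is bounded by an absolute constant.
\end{theorem}

This is optimal up to the constant. If the vertices of $K_D$ choose initial colors independently from any common distribution, then by convexity at least $D(1-1/D)^D\ge D/4$ colors are missing in expectation. So disjoint cliques force $\Omega(n)$ recolorings.

\begin{Remark}
The feedback, the number of colors, and the selection of uninterrupted turns are those of \pColor, and every color tried counts as a recoloring. Vertices need no identifiers, clock or shared randomness. They do need the common level structure and $O(\log\Delta)$ bits of working memory during a turn. Unlike in~\cite{cds}, the start is monochromatic, and a vertex may leave a conflict-free color during its own turn. Our constant is very large, and we have not tried to optimize it.
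\end{Remark}

One may ask whether a cleverer choice of initial colors and of colors to try would suffice without any descent. Call an algorithm \emph{greedy persistent} if it has the following form. Each vertex independently samples a sequence of colors $(\sigma_0,\sigma_1,\dots)$ from a common distribution and starts with $\sigma_0$. Turns are given out as in Step 2, and the selected vertex tries $\sigma_1,\sigma_2,\dots$ until it is unconflicted. The entries of a sequence may be correlated arbitrarily. \pColor\ is the case of independent uniform entries. Our third contribution, which adapts an argument of Yao~\cite{yao} for hash tables, is that no such algorithm does asymptotically better.

\begin{theorem}\label{thm:lower}
Let $\Delta$ be sufficiently large. On an $n$-vertex disjoint union of copies of $K_{\Delta+1}$, every greedy persistent algorithm with $\Delta+1$ colors makes $\Omega(n\log\Delta)$ expected recolorings.
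\end{theorem}

\section{Greedy Persistent Coloring}

We begin with the lower bound, which is independent of the rest of the paper.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove a bound of $\Omega(D\log D)$ for one clique. Deleting repeated entries of a sequence and appending any missing colors cannot increase the cost. So assume each sequence $\sigma$ is a permutation of the colors, with distribution $\nu$.

Represent a vertex by a point $(t,\sigma)$, where the time $t$ is uniform in $(0,1)$, and simulate Step 2 by going through the points in time order. Among the points with a given initial color, the latest is that color's \emph{keeper} and never recolors. The others are \emph{movers}. At first the occupied colors are those with a keeper. Each mover tries $\sigma_1,\sigma_2,\dots$ and occupies the first unoccupied color, if there is one. This description makes sense for any finite set of points. Adding points enlarges the set of movers and, by induction on time, the occupied set. Hence it cannot decrease the number of tries.

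Let $\Pi$ be a Poisson process of points with intensity $(D-D^{2/3})\,dt\times\nu$, and let $Q$ be its expected number of tries. When $|\Pi|\le D$, we can couple $\Pi$ as a subset of the $D$ real vertices. The remaining outcomes contribute at most $\E[D|\Pi|\ind{|\Pi|>D}]=o(1)$ to $Q$, by a Chernoff bound. So it is enough to bound $Q$ from below.

Condition on the keepers. The movers then form a Poisson process. Fix a color $c$ with no keeper, and let $q_c$ be the conditional expected number of movers that try $c$. We claim that
\begin{equation}\label{eq:yao}
\Pr[c\text{ is never occupied}\mid\text{keepers}]\ \ge\ e^{-q_c}.
\end{equation}
Consider the censored process in which any mover about to occupy $c$ is deleted. Its occupied set is always contained in the true one. Thus every deleted mover tries $c$ in the true process, and the expected number of deletions is at most $q_c$.

For a possible set $\xi$ of surviving movers, let $\mathcal R(\xi)$ be the set of potential movers $(t,\sigma)$ whose first unoccupied color at time $t$ is $c$ when $\xi$ is run. The survivors are exactly $\xi$ if and only if the movers consist of $\xi$ together with some points of $\mathcal R(\xi)$. So, given the survivors, the number of deletions is Poisson with mean $\Lambda$, the intensity of $\mathcal R(\xi)$. We have $\E\Lambda\le q_c$, so no deletion occurs with probability $\E e^{-\Lambda}\ge e^{-q_c}$. In that case $c$ is never occupied, which proves~\eqref{eq:yao}.

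The expected number of colors with no keeper is $\mu=\sum_c e^{-(D-D^{2/3})\nu(\sigma_0=c)}\ge D/e$, by convexity. The number of colors never occupied is $(D-|\Pi|)^+$, whose expectation is at most $D^{2/3}+\sqrt D\le 2D^{2/3}$. By~\eqref{eq:yao} and Jensen's inequality,
\[
2D^{2/3}\ \ge\ \sum_c\E\big[\ind{c\text{ has no keeper}}\,e^{-q_c}\big]\ \ge\ \mu\, e^{-Q/\mu}.
\]
For large $D$ this gives $Q\ge (D/e)\ln\big(D^{1/3}/(2e)\big)$.
\end{proof}

\section{Descending Decentralized Coloring}\label{sec:main}

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\subsection{The Palette}\label{sec:palette}

Let $\ell:=\lfloor\log_{20}\Delta\rfloor$. For $1\le h\le\ell$, the level $L_h$ has $n_h:=\lfloor\Delta/20^h\rfloor$ colors. The remaining $n_0\ge18\Delta/19$ colors of $P$ form $L_0$. Thus
\begin{equation}\label{eq:sizes}
\frac{\Delta}{2\cdot20^h}\le n_h\le\frac{\Delta}{20^h}\qquad(0\le h\le\ell).
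\end{equation}
In particular $n_\ell<20$, and $n_{h+1}\le n_h\le40n_{h+1}$ for $h<\ell$. Let $\lev(y)$ be the level of a color $y$, and put $\kappa:=1/(4e^3\cdot 80^4)$. We join the levels by the standard random construction of expanders~\cite{pinsker}.

\begin{lemma}\label{lem:expander}
For each $h<\ell$, one can give every color of $L_h$ at most $4$ parents in $L_{h+1}$ so that no color has more than $160$ children, and every $X\subseteq L_h$ with $|X|\le\kappa n_h$ has at least $2|X|$ parents in total.
\end{lemma}

\begin{proof}
Fix a map $\phi:L_h\to L_{h+1}$ whose fibers have size at most $40$. Take independent uniform permutations $\pi_1,\dots,\pi_4$ of $L_h$, and let the parents of $x$ be the colors $\phi(\pi_i(x))$. The degree bounds hold. If a set $X$ of size $s\le\kappa n_h$ has too few parents, they all lie in some $Y\subseteq L_{h+1}$ of size $2s$. For fixed $X$ and $Y$ this has probability at most $(80s/n_h)^{4s}$, and there are at most $(en_h/s)^{3s}$ such pairs. So the failure probability is at most
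\[
\sum_{1\le s\le\kappa n_h}\big(e^3\,80^4\,s/n_h\big)^s\le\sum_{s\ge1}4^{-s}<1.\qedhere
\]
\end{proof}

Fix one such structure for each $\Delta$. Write $y\preceq x$ if $y$ equals $x$ or is a descendant of $x$. For $y\in L_i$ and $h\ge i$, at most $4^{h-i}$ colors $x\in L_h$ satisfy $y\preceq x$.

\subsection{A Single Turn}

The \emph{free set} of a vertex consists of the colors in $P$ that none of its neighbors holds. We call the random colors of Step 3 \emph{draws}. A \emph{test} is either a draw or the trial of a child in Step 4. A turn is determined by the free set $F\neq\emptyset$ and an infinite sequence of independent draws. It ends at a color of $F$ that has no child in $F$.

Let $R$ be the number of draws used, and put $a(F):=\E R$. At most $R/10^h$ of these draws are from level $h$, so the first anchor has level at most $\log_{10}R$. Consequently the whole turn makes at most
\begin{equation}\label{eq:cost}
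R+160\log_{10}R+1\le162R
\end{equation}
recolorings, and we only need to count draws.

A \emph{gap} of $F$ is a color of $P\setminus F$ that has a child in $F$. The free sets in Example~\ref{ex:clique} have no gaps. The next lemma says that the search is never much slower than uniform sampling, and is faster when gaps are few.

\begin{lemma}\label{lem:search}
Let $F\subseteq P$ be nonempty.
\begin{enumerate}
\item[(a)] We have $a(F)\le4\Delta/|F|$ and $\E R^2\le32(\Delta/|F|)^2$.
\item[(b)] If $F$ has at most $|F|/2$ gaps, then $a(F)\le C(\Delta/|F|)^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_h:=|F\cap L_h|$. Any $2\cdot10^h$ consecutive draws include one from $L_h$. So for each $h$ with $f_h>0$, the variable $R$ is at most $2\cdot10^h$ times a geometric variable with parameter $f_h/n_h$. Therefore
\begin{equation}\label{eq:geom}
\E R\le2\cdot\frac{10^hn_h}{f_h},\qquad \E R^2\le8\Big(\frac{10^hn_h}{f_h}\Big)^2.
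\end{equation}
Some $h$ has $f_h\ge|F|/2^{h+1}$. For this $h$ we get $10^hn_h/f_h\le2\Delta/|F|$ from~\eqref{eq:sizes}, which proves (a).

For (b), let $h$ be the lowest level below $\ell$ with $f_h>\kappa n_h$, and let $h=\ell$ if there is none. Every parent of a color in $F$ is in $F$ or is a gap. Applying Lemma~\ref{lem:expander} to $F\cap L_i$ for each $i<h$ and summing gives
\[
2\sum_{i<h}f_i\le\sum_{i\le h}f_i+\frac{|F|}2 .
\]
So $\sum_{i<h}f_i\le f_h+|F|/2$, and hence $|F|\le4\sum_{i\ge h}f_i\le5\Delta/20^h$. If $h=\ell$, this also shows $f_\ell\ge1>\kappa n_\ell$. In either case $f_h>\kappa n_h$, and~\eqref{eq:geom} gives $a(F)\le2\cdot10^h/\kappa\le(2/\kappa)(5\Delta/|F|)^\beta$.
\end{proof}

We also need to know that a turn cannot favor particular colors too strongly. Let $\theta:=\log_{10}9<1$.

\begin{lemma}\label{lem:smooth}
Consider a turn with free set $F\ne\emptyset$, and let $Y$ be its final color.
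\begin{enumerate}
\item[(a)] A given color $y$ is drawn with probability at most $2\cdot2^{\lev(y)}a(F)/\Delta$.
\item[(b)] We have $\E\,2^{\lev(Y)}\le C(\Delta/|F|)^\theta$.
\item[(c)] If $g:P\to\mathbb R_{\ge0}$ satisfies $\sum_{y\in L_i}g(y)\le4^iW$ for every $i$, then
$\E\,g(Y)\le C\,\frac W\Delta\,(\Delta/|F|)^{1+\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whether the $i$th draw is used is independent of its value. So the expected number of draws equal to $y\in L_h$ is at most $a(F)/(10^hn_h)$, and (a) follows from~\eqref{eq:sizes}. Part (b) follows from $2^{\lev(Y)}\le R^\theta$, Jensen's inequality and Lemma~\ref{lem:search}(a).

For (c), put $\hat g(x):=\sum_{y\preceq x}g(y)$. Since $Y\preceq x$ for the last draw $x$, the value $g(Y)$ is at most the sum of $\hat g$ over all draws used. We have
\[
\sum_{x\in L_h}\hat g(x)\le\sum_{i\le h}4^{h-i}\,4^iW=(h+1)4^hW,
\]
so the mean of $\hat g$ on $L_h$ is at most $2(h+1)80^hW/\Delta$. Using the same independence, and then $(h+1)8^h\le C\,9^h$,
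\[
\E\,g(Y)\le\frac{2W}\Delta\,\E\sum_{h\le\log_{10}R}\frac R{10^h}(h+1)80^h\le C\,\frac W\Delta\,\E R^{1+\theta}.
\]
Finally, $\E R^{1+\theta}\le(\E R^2)^{(1+\theta)/2}$, and Lemma~\ref{lem:search}(a) applies.
\end{proof}

\subsection{Monochromatic Start, Random Order}

We now turn to the main theorem.

\begin{mainagain}
On every graph, \dColor\ reaches a proper $(\Delta{+}1)$-coloring in $O(n)$ expected recolorings. In fact, the expected number of recolorings of each vertex is bounded by an absolute constant.
\end{mainagain}

Like Chakrabarty and de Supinski~\cite{cds}, we fix a vertex $v$ and compare its neighborhood with a clique. In their analysis the clique is the worst case. Here missing edges can hurt, because they create gaps in the free set of $v$. They also help, because they lead neighbors of $v$ to share colors, which keeps that free set large. We show that the harm is of the same order as the help.

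Give each vertex $u$ an independent uniform \emph{time} $t_u\in(0,1)$ and its own sequence of draws. Every turn ends at a free color, so between turns the conflicted vertices are those of color $0$ with a neighbor of color $0$. This set only shrinks. We may therefore simulate Step 2 by going through the vertices in time order and skipping the unconflicted ones. A vertex takes a turn exactly when it has a later neighbor. At most $\Delta-1$ of its neighbors then have colors in $P$, so its free set is nonempty. Hence the algorithm ends almost surely with a proper coloring, which we call $\chi$.

Let $N$ be the set of neighbors of $v$, and let $d:=|N|$. If $\Delta<20$ or $d<\Delta/2$, then Lemma~\ref{lem:search}(a) and~\eqref{eq:cost} already bound the expected cost of $v$ by a constant. So assume $\Delta\ge20$ and $d\ge\Delta/2$.

We analyze the \emph{delayed process}, in which $t_v$ is set to $1$. In it every vertex of $N$ takes a turn. Let $u_1,\dots,u_d$ be these vertices in time order, let $s_j:=t_{u_j}$ and $s_0:=0$, and call the turn of $u_j$ \emph{step $j$}. Let $\cH_j$ be the history through step $j$, meaning the names, times and draws of all vertices with time at most $s_j$. Let $F_j$ be the free set of $v$ after step $j$, with $F_0=P$, and define
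\[
A_j:=\sum_{i=1}^j a(F_{i-1}),\qquad S_j:=|F_j|-(d-j),\qquad S:=S_d=|F_d|.
\]
The \emph{slack} $S_j$ starts at $\Delta-d\ge0$. It grows by one when $\chi(u_j)\notin F_{j-1}$ and is otherwise unchanged. Thus
\begin{equation}\label{eq:free}
|F_{j-1}|\ge\max\{d-j+1,\,S\}\qquad(1\le j\le d).
\end{equation}

\begin{lemma}\label{lem:tail}
In the delayed process, $\Pr[A_d>T\Delta]\le Ce^{-T/96}$ for every $T\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:tail}]
The true process agrees with the delayed one until the true time $t_v$, which is uniform and independent of the delayed process. If $s_{j-1}<t_v<s_j$, then $v$ takes a turn with free set $F_{j-1}$. If $t_v>s_d$, it takes no turn.

Given $\cH_{j-1}$, the remaining times in $N$ are independent and uniform on $(s_{j-1},1)$. So $s_j-s_{j-1}$ and $1-s_d$ have the same conditional mean. The expected number of draws of $v$ is therefore
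\[
\E\sum_{j=1}^d(s_j-s_{j-1})\,a(F_{j-1})=\E[(1-s_d)A_d]\le\sqrt{\E(1-s_d)^2\cdot\E A_d^2}.
\]
Here $\E(1-s_d)^2=2/((d+1)(d+2))\le8/\Delta^2$, and $\E A_d^2\le C\Delta^2$ by Lemma~\ref{lem:tail}. Now apply~\eqref{eq:cost} and sum over $v$.
\end{proof}

From here on we consider only the delayed process. Let $I$ be the number of nonadjacent pairs in $N$. We measure the distance from a clique by
\[
\zeta:=1+(\Delta-d)+I/\Delta.
\]

The \emph{reference turn} of step $j$ is the turn obtained from the draws of $u_j$ and the free set $F_{j-1}$ of $v$. For $u\in\{u_j,\dots,u_d\}$, compare the free sets of $u$ and $v$ just before step $j$. Let $\delta_j(u)$ be the index of the first test of the reference turn whose color lies in exactly one of these two sets, or $\infty$ if there is no such test. The actual turn of $u_j$ agrees with the reference turn on all tests before $\delta_j(u_j)$. We say that step $j$ \emph{deviates} if $\delta_j(u_j)<\infty$.

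Every gap $x$ of $F_j$ equals $\chi(u_i)$ for some $i\le j$, and it has a child in $F_j\subseteq F_{i-1}$. The reference turn of step $i$ cannot end at such a color. Hence
\begin{equation}\label{eq:gaps}
\#\{\text{gaps of }F_j\}\le\#\{i\le j:\text{step $i$ deviates}\}.
\end{equation}

Fix $T\ge1$. Call step $j$ \emph{counted} if
\[
j<d,\qquad A_j\le T\Delta,\qquad\text{and}\qquad S_{j-1}\le d-j.
\]
This is determined by $\cH_{j-1}$. Let $Z$ be the number of counted steps that deviate, and let $U:=\max\{Z-4S,0\}$. The next two lemmas quantify the harm and the help.

\begin{lemma}\label{lem:dev}
We have $\E U\le CT\zeta$.
\end{lemma}

\begin{lemma}\label{lem:slack}
For every $\lambda\ge1$, we have $\Pr[S+1\le\zeta/\lambda]\le C\lambda^{-1/3}$.
\end{lemma}

We deduce Lemma~\ref{lem:tail} from these before proving them.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may assume that $T$ exceeds a large absolute constant. Suppose $A_d>T\Delta$, and let $J$ be the first index with $A_J>T\Delta$. A step $i<J$ that is not counted has $d-i<S_{i-1}\le S$, so there are at most $S$ such steps. By~\eqref{eq:gaps}, each of $F_0,\dots,F_{J-1}$ has at most $b:=Z+S\le5S+U$ gaps.

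Consider $j\le J$ and write $r=d-j+1$. If $r\ge2b$, then~\eqref{eq:free} and Lemma~\ref{lem:search}(b) give $a(F_{j-1})\le C(\Delta/r)^\beta$. Otherwise~\eqref{eq:free} and Lemma~\ref{lem:search}(a) give $a(F_{j-1})\le8\Delta/(r+S)$. Therefore
\[
T\Delta<A_J\le C\sum_{r=1}^d\Big(\frac\Delta r\Big)^\beta+\sum_{r=1}^{2b}\frac{8\Delta}{r+S}
\le C\Delta+8\Delta\ln\Big(1+\frac U{S+1}\Big).
\]
Since $T$ is large, this forces $U/(S+1)\ge\lambda^2$, where $\lambda:=e^{T/32}$. So $U\ge\lambda\zeta$ or $S+1\le\zeta/\lambda$. By Markov's inequality and Lemmas~\ref{lem:dev} and~\ref{lem:slack}, the probability of this is at most $CT/\lambda+C\lambda^{-1/3}\le Ce^{-T/96}$.
\end{proof}

\subsection{Few Deviations}

The difficulty in Lemma~\ref{lem:dev} is that descents may be steered again and again toward the colors on which vertices disagree. We handle this by using the last neighbor $u_d$ as a witness. It is exchangeable with $u_j$, and it is the same vertex for every $j$.

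For $j<d$, let $\cW_j$ be the event that step $j$ is counted, $\delta_j(u_d)<\infty$, and $\delta_j(u_d)\le\delta_j(u_j)$. Let $B_j$ indicate that $\cW_j$ occurs and $S_j=S_{j-1}$.

\begin{lemma}\label{lem:witness}
We have $\sum_{j<d}\E B_j\le CT\zeta$.
\end{lemma}

\begin{proof}
Call $(u,w)$ a \emph{defect pair} if $u\in N$, $w\notin\{u,v\}$, and $w$ is adjacent to exactly one of $u$ and $v$. If $u$ has $i_u$ non-neighbors in $N\setminus\{u\}$, then it has at most $\Delta-d+i_u$ neighbors outside $N\cup\{v\}$. So there are at most $d(\Delta-d)+4I\le4\Delta\zeta$ defect pairs.

Suppose $B_j=1$, and let $y$ be the color in test $\delta_j(u_d)$ of the reference turn. It is free for exactly one of $u_d$ and $v$. So $y=\chi(w)$ for some defect pair $(u_d,w)$ with $t_w<s_j$. Charge step $j$ to such a pair. It suffices to show that each defect pair receives expected charge at most $CT/\Delta$.

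Fix a defect pair $(u,w)$. It can be charged only on the event $\mathcal E:=\{u_d=u,\ t_w<t_u\}$. When $t_w<t_u$, the vertex $w$ takes a turn, since $u$ or $v$ is a later neighbor. Just before that turn, let $F$ be the free set of $v$ and let $k$ be the size of the free set of $w$. Let $r$ be the number of vertices of $N$ later than $w$. We separate the charges according to the kind of test.

\medskip\noindent\emph{The test is a draw.}
Condition on all times and on the draws of all vertices earlier than $u_j$. The draws of $u_j$ are still fresh. By Lemma~\ref{lem:smooth}(a), if $t_w<s_j$, the reference turn draws $\chi(w)$ with probability at most $2\cdot2^{\lev(\chi(w))}a(F_{j-1})/\Delta$. The values $a(F_{j-1})$ sum to at most $T\Delta$ over the counted steps. So the expected charge of this kind is at most
\begin{equation}\label{eq:drawcharge}
2T\cdot\E\big[\mathbf 1_{\mathcal E}\,2^{\lev(\chi(w))}\big].
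\end{equation}

\noindent\emph{The test is part of the descent.}
Then the anchor $x$ at that moment is a parent of $\chi(w)$. Since $\delta_j(u_d)\le\delta_j(u_j)$, the actual turn of $u_j$ also reaches the anchor $x$, so $\chi(u_j)\preceq x$. Since $S_j=S_{j-1}$, we have $\chi(u_j)\in F_{j-1}\setminus F_j\subseteq F$. Different charged steps thus remove different colors from $F$. Their number is at most $g(\chi(w))$, where
\[
g(y):=\#\{z\in F:\ z\preceq x\text{ for some parent $x$ of }y\}.
\]
A color $z$ satisfies $z\preceq x$ for at most $4^{i+1}$ colors $x\in L_{i+1}$, each having at most $160$ children. So $g$ meets the hypothesis of Lemma~\ref{lem:smooth}(c) with $W=640|F|$.

Moreover, if some counted step $j$ comes after the turn of $w$, then $|F|\le2r$. Indeed, $F=F_i$ for some $i\le j-1$ with $d-i\le r+1$, and $S_i\le S_{j-1}\le d-j\le r-1$. So the expected charge of this kind is at most
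\begin{equation}\label{eq:desccharge}
\E\big[\mathbf 1_{\mathcal E}\,\ind{|F|\le2r}\,g(\chi(w))\big].
\end{equation}

\noindent\emph{Averaging.}
Given the history through the time of $w$, the event $\mathcal E$ has probability $1/r$ if $t_w<t_u$, and $0$ otherwise. The quantities $F,g,k,r$ and the event $t_w<t_u$ are determined before the draws of $w$ are revealed. We apply Lemma~\ref{lem:smooth}(b) and (c) to the turn of $w$. The sum of~\eqref{eq:drawcharge} and~\eqref{eq:desccharge} is then at most
\begin{equation}\label{eq:pair}
C\,\E\bigg[\frac{\ind{t_w<t_u}}r\bigg(T\Big(\frac\Delta k\Big)^\theta+\frac r\Delta\Big(\frac\Delta k\Big)^{1+\theta}\bigg)\bigg]
\le CT\Delta^\theta\,\E\Big[\ind{t_w<t_u}\big(r^{-1-\theta}+k^{-1-\theta}\big)\Big].
\end{equation}

To bound this, consider $t_u$, $t_w$ and $q-1$ further independent uniform times. Let $K$ be one plus the number of further times that exceed $t_w$. For $1\le i\le q$, we have $\Pr[t_w<t_u,\ K=i]=\frac1{q+1}\cdot\frac iq$. Since $\theta<1$,
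\[
\E\big[\ind{t_w<t_u}K^{-1-\theta}\big]=\frac1{q(q+1)}\sum_{i=1}^q i^{-\theta}\le Cq^{-1-\theta}.
\]
First take the further times to be those of $N\setminus\{u,w\}$. Then $q\ge d-1\ge\Delta/3$, and $r=K$ whenever $t_w<t_u$. Next take them to be the times of the neighbors of $w$ other than $u$ and $v$. There are at most $\Delta-1$ of these, and we add dummy times to make $q=\Delta$. When $t_w<t_u$, at most $\Delta-K$ neighbors precede $w$, so $k\ge K$. Hence~\eqref{eq:pair} is at most $CT\Delta^\theta\Delta^{-1-\theta}=CT/\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
For $j<d$, let $X_j$ indicate that step $j$ is counted and deviates, and let $Y_j:=\Pr[\cW_j\mid\cH_j]$. Both are determined by $\cH_j$, and $Z=\sum_jX_j$.

Condition on the time $s_j$, on the history strictly before it, and on the sequence of draws used in step $j$, but not on the name of $u_j$. This determines whether step $j$ is counted, and it determines the function $\delta_j$ on the remaining vertices of $N$. The pair $(u_j,u_d)$ is a uniformly random ordered pair of distinct remaining vertices. If $X_j=1$, then $\cW_j$ holds either as it stands or with $u_j$ and $u_d$ interchanged. Averaging gives
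\[
\E[X_j\mid\cH_{j-1}]\le2\,\E[Y_j\mid\cH_{j-1}].
\]
Because $X_j,Y_j\in[0,1]$, we have
\[
2^{X_j/4-Y_j}\le(1+X_j/4)(1-Y_j/2)\le1+X_j/4-Y_j/2,
\]
and the right side has conditional mean at most $1$. Hence $\E\,2^{Z/4-\sum_jY_j}\le1$. Since $x^+\le2^x$ for all real $x$, it follows that $\E\big(Z-4\sum_jY_j\big)^+\le4$.

Finally, $Y_j\le(S_j-S_{j-1})+\E[B_j\mid\cH_j]$, and the increments of the slack sum to at most $S$. Therefore $\E U\le4+4\sum_j\E B_j\le CT\zeta$, by Lemma~\ref{lem:witness}.
\end{proof}

\subsection{Enough Slack}

Random colors tend to repeat in a sparse neighborhood. This is a familiar principle~\cite{mr,eps}, and it remains to check that the descents do not interfere with it.

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
We may assume $512\le\lambda\le\zeta$. Since $S\ge\Delta-d$, we may also assume $1+\Delta-d<\zeta/2$, so that $I\ge\Delta\zeta/2$. Put $\gamma:=\lambda^{-1/3}\le1/8$, and call a vertex \emph{early} if its time is at most $\gamma$.

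The first draw of each vertex is uniform in $L_0$. Call a nonadjacent pair in $N$ \emph{matched} if both vertices are early and their first draws agree. The number $M$ of matched pairs has mean $\mu=I\gamma^2/n_0\ge\gamma^2\zeta/2$. In particular, $\mu\ge1/(2\gamma)$ and $\mu/4\ge\gamma^3\zeta=\zeta/\lambda$. Disjoint pairs are matched independently, and each pair meets at most $2\Delta$ others. So
\[
\operatorname{Var}M\le\mu+2\Delta I\gamma^3/n_0^2\le(1+4\gamma)\mu\le2\mu.
\]
By Chebyshev's inequality, $\Pr[M<\mu/2]\le8/\mu\le16\gamma$.

Call a matched pair $\{u,u'\}$ with first draw $c$ \emph{spoiled} if
\begin{enumerate}
\item[(i)] a third early vertex of $N$ has first draw $c$, or
\item[(ii)] some early neighbor $w$ of $u$ or $u'$ has $\chi(w)=c$.
\end{enumerate}
Colors in $L_0$ have no children, so both vertices of an unspoiled pair end with color $c$. Different unspoiled pairs have different colors. Thus $S$ is at least the number of unspoiled matched pairs.

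Condition on the times and draws of a matched pair $\{u,u'\}$. Event (i) has probability at most $\gamma\Delta/n_0\le2\gamma$. For (ii), fix a neighbor $w\ne v$ of $u$ or $u'$. It is distinct from both, and it is early with probability $\gamma$. Independently of this, its number of early neighbors is dominated by $2+\mathrm{Bin}(\Delta,1/8)$. As $\Delta\ge20$, Hoeffding's inequality shows that this number exceeds $\Delta/2$ with probability at most $e^{-\Delta/8}$. If it does not, and $w$ takes an early turn, then the free set of $w$ has size at least $\Delta/2$. Lemma~\ref{lem:smooth}(c), with $g$ the indicator of $c$ and $W=1$, then bounds the chance of $\chi(w)=c$ by $C/\Delta$. Summing over $w$, event (ii) has probability at most
\[
2\Delta\gamma\big(C/\Delta+e^{-\Delta/8}\big)\le C\gamma.
\]

So the expected number of spoiled pairs is at most $C\gamma\mu$, and it exceeds $\mu/4$ with probability at most $C\gamma$. Altogether, with probability at least $1-C\gamma$ we have $S\ge\mu/4\ge\zeta/\lambda$.
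\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related Work}

The closest results are those of Chakrabarty and de Supinski~\cite{cds} and Bertschinger et al.~\cite{blm}. From the former we take the uninterrupted turns, their simulation by a random order, and the plan of comparing one neighborhood with a clique. Their bound for a vertex of degree $d$ is the $d$th harmonic number, which Theorem~\ref{thm:main} replaces by a constant for our algorithm. The latter paper uses drift analysis and allows an adversarial initial coloring, which we do not. Its matching lower bound concerns the algorithm of~\cite{iq}, so it is consistent with our result. Motskin et al.~\cite{motskin} and Checco and Leith~\cite{checco} study the same feedback with simultaneous recolorings and measure the number of rounds. Trying random colors in a random vertex order also underlies the sublinear algorithms of Assadi and Yazdanyar~\cite{ay}.

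Coloring a clique resembles filling an open-addressed hash table. Yao~\cite{yao} showed that uniform probing is asymptotically optimal, in amortized cost, among schemes that take the first empty slot. The inequality~\eqref{eq:yao} between probes of a slot and its chance of staying empty is his idea. We add the simultaneous initial placement. Farach-Colton, Krapivin and Kuszmaul~\cite{fkk} get around Yao's bound for \emph{searches} by passing up empty slots in geometrically shrinking subarrays. Their insertions still make a coupon-collector number of probes in total, and insertion probes are what correspond to recolorings.

Marking a node only after its children are marked is the idea behind the progress trees used for the Write-All problem~\cite{ks,ms,abgg}, where linear expected work is known when there are not too many processors~\cite{ms}. Cascades of shrinking expanders appear, for instance, in Spielman's codes~\cite{spielman}. Our palette combines these two ideas. The new difficulty is that there is no shared memory. The marks are the colors themselves, and each vertex sees a different set of them.

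\section{Conclusion and Discussion}

We proved two results about $(\Delta{+}1)$-coloring with conflict detection and random uninterrupted turns.
\begin{itemize}
\item From its monochromatic start, \dColor\ recolors each vertex $O(1)$ times in expectation, on every graph.
\item Every greedy persistent algorithm needs $\Omega(n\log\Delta)$ expected recolorings on disjoint cliques.
\end{itemize}
So the logarithm in the main theorem of~\cite{cds} is unavoidable for greedy persistent algorithms, but it is not a cost of the one-bit feedback.

Our proof uses the monochromatic start to ensure that there are no gaps initially, and it uses the random order to make $u_j$ and $u_d$ exchangeable. We do not know whether $O(n)$ recolorings are possible from a uniformly random start in which only conflicted vertices receive turns, or under an adversarial order. It would also be interesting to replace the expander by a tree, which might give a constant small enough to matter in practice.

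\end{document}
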